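# A single-invariant proof of feasibility for hierarchical MPC with adjustable tubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the feasibility and constraint satisfaction theorem of Raghuraman and Koeln for two-level hierarchical Model Predictive Control (MPC) of coupled linear subsystems. The original argument uses five lemmas. Here, one induction shows that the difference between the true state and the upper-level plan stays in the sum of the permissible deviation set and the robust invariant set. This inclusion makes the problems at both levels feasible, and any feasible lower-level decisions reproduce it at the next step. If the first upper-level problem is feasible, then so are all later problems, and the input and terminal constraints hold. The state constraints hold provided that the upper-level tightening prevents inter-sample violations, which the original proof also requires. The particular tightening suggested by Raghuraman and Koeln is shown to do so except possibly inside the last upper-level interval. It covers that interval too if the terminal set lies in the tightened state set. An example shows that this condition, which they do not state, cannot be omitted.

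## 1 Introduction

Hierarchical MPC divides a large constrained control problem between a slow controller that plans for the whole system and fast controllers that refine the plan [1–3]. Each level supplies data to the other, so a safety analysis must show that neither can leave the other without a feasible decision. This is harder when the subsystems are dynamically coupled, since a local refinement then disturbs its neighbors.

Raghuraman and Koeln [4] handle the coupling with *adjustable tubes*. Their upper-level controller chooses a trajectory, bounds on the local deviations from it, and a Robust Positive Invariant (RPI) set for the errors that these deviations cause. The design builds on tube-based MPC [5], and bounded deviations from communicated trajectories are also used in distributed MPC [6]. The main result [4, Theorem 1] is that initial feasibility implies feasibility of every subsequent problem and satisfaction of all constraints.

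The proof in [4], which appears to be the only one available, follows the order in which the problems are solved. Two lemmas bound the prediction errors. Three more carry feasibility from the upper level to the lower level, from one lower-level step to the next, and back to the upper level. Kögel et al. use the same three-part argument for a related hierarchy [7, Proposition 3].

This paper reverses the logic. In [4, Lemma 2], a bound on the distance between the state and the plan is a consequence of feasibility. That bound turns out to be *equivalent* to lower-level feasibility, at every step and for every horizon length, and it is also the only upper-level constraint that involves the measured state. It can therefore serve as the entire induction hypothesis. No lower-level solution has to be carried from one step to the next, and errors need not be propagated subsystem by subsystem.

Deducing feasibility from invariance is an established principle [8, 9], and invariant tracking error bounds underlie planner-tracker design [10]. The splitting of the error and the error dynamics used below come from [4, Lemmas 1 and 3], and reusing the previous upper-level plan is the standard step taken in [4, Lemma 5]. What is new is their reduction to one invariant.

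The contributions are: (1) a self-contained proof of the theorem of [4] by one induction, for any number of subsystems and any choice of feasible solutions, with the inter-sample requirement of [4] made explicit; (2) a verification of that requirement for the tightening in [4, Appendix A.1], which needs an additional terminal condition on the last interval; and (3) a counterexample showing that, with this tightening and without that condition, the state constraints can fail.

## 2 Notation

Bold symbols stack subsystem vectors, as in $\mathbf x=[x_i]$. For indices, $[a,b]$ denotes the integers from $a$ to $b$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, and $\mathbf x\oplus\mathcal S$ means $\{\mathbf x\}\oplus\mathcal S$. All references to [4] concern its arXiv version. The sets written there as $\Delta\mathcal Z$, $\Delta\mathcal V$, $\mathcal E_0$, $\tilde{\mathcal Y}_0$ are written here as $\mathcal Z$, $\mathcal V$, $\mathcal E$, $\tilde{\mathcal Y}$.

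## 3 Problem Formulation

The plant consists of $M$ subsystems with states $x_i$, inputs $u_i$, and joint dynamics

$$\mathbf x(k+1)=A\mathbf x(k)+B\mathbf u(k).\tag{1}$$

Let $A_D=\operatorname{diag}(A_{ii})$ and $B_D=\operatorname{diag}(B_{ii})$ collect the diagonal blocks, and let $A_C=A-A_D$ and $B_C=B-B_D$ describe the coupling. A block-diagonal gain $K=\operatorname{diag}(K_i)$ is fixed. Given sets $\mathcal X$, $\mathcal U$, and $\mathcal T\subseteq\mathcal X$, the requirements are

$$\mathbf x(k)\in\mathcal X,\quad \mathbf u(k)\in\mathcal U\quad\forall k\in[0,k_F-1],\qquad \mathbf x(k_F)\in\mathcal T.\tag{2}$$

**Assumption 1.** The final step $k_F$ is a positive multiple of the integer time scaling factor $\nu\ge1$.

The multiples of $\nu$ in $[0,k_F-1]$ are called *update steps*. In [4], the constraint sets are products of zonotopes and $K$ is stabilizing. These properties help in computing tubes, but Theorem 1 does not need them.

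## 4 Hierarchical Control

This section restates the controller of [4]. Fix a set $\tilde{\mathcal Y}\subseteq\mathcal X\times\mathcal U$, whose purpose is described in Section 5.

The upper level selects a *tube* $\boldsymbol\delta$ from a fixed family. Each tube specifies product sets $\mathcal Z=\prod_i\mathcal Z_i$, $\mathcal V=\prod_i\mathcal V_i$, and $\mathcal E=\prod_i\mathcal E_i$, all containing the origin, such that

$$\forall\,\mathbf z\in\mathcal Z\ \ \exists\,\mathbf v\in\mathcal V:\quad A_D\mathbf z+B_D\mathbf v\in\mathcal Z,\tag{3a}$$

$$(A+BK)\mathcal E\oplus A_C\mathcal Z\oplus B_C\mathcal V\subseteq\mathcal E.\tag{3b}$$

Write $\mathcal S=\mathcal Z\oplus\mathcal E$ and $\mathcal R=\mathcal V\oplus K\mathcal E$. The tube also specifies tightened sets $\hat{\mathcal Y}$ and $\hat{\mathcal T}$ with

$$\hat{\mathcal Y}\oplus(\mathcal S\times\mathcal R)\subseteq\tilde{\mathcal Y},\qquad \hat{\mathcal T}\oplus\mathcal S\subseteq\mathcal T.\tag{4}$$

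Conditions (3a) and (3b) are the precursor and RPI conditions [4, (11f) and (22)]. Condition (4) is met by the Pontryagin differences [4, (26)–(27)] and by their inner approximations. Any auxiliary variables used to encode these conditions are counted as part of $\boldsymbol\delta$.

**Definition 1.** A *plan* from an update step $k$ consists of a tube and a trajectory $(\hat{\mathbf x},\hat{\mathbf u})$ of (1) from $k$ to $k_F$ such that $\hat{\mathbf u}$ changes only at update steps, $(\hat{\mathbf x}(j),\hat{\mathbf u}(j))\in\hat{\mathcal Y}$ at each update step $j\ge k$, and $\hat{\mathbf x}(k_F)\in\hat{\mathcal T}$.

The upper-level problem $\mathbf P_0(\mathbf x(k))$ minimizes a cost over the plans from $k$ that satisfy

$$\mathbf x(k)-\hat{\mathbf x}(k)\in\mathcal S.\tag{5}$$

This is problem [4, (11)], with its coarse trajectory written in the upsampled form [4, (16)].

The lower level uses the most recent plan, the planned coupling $\hat{\mathbf w}=A_C\hat{\mathbf x}+B_C\hat{\mathbf u}$, and the horizon $N=\nu-(k\bmod\nu)\ge1$. For each $i\in[1,M]$, the problem $\mathbf P_i(x_i(k))$ of [4, (14)] minimizes a cost over sequences $z_i$, $v_i$ that satisfy, for all $j\in[k,k+N-1]$,

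$$z_i(j+1)=A_{ii}z_i(j)+B_{ii}v_i(j)+\hat w_i(j),\tag{6a}$$

$$z_i(j)-\hat x_i(j)\in\mathcal Z_i,\qquad v_i(j)-\hat u_i(j)\in\mathcal V_i,\tag{6b}$$

$$z_i(k+N)-\hat x_i(k+N)\in\mathcal Z_i,\qquad x_i(k)-z_i(k)\in\mathcal E_i.\tag{6c}$$

The input applied to subsystem $i$ is

$$u_i(k)=v_i(k)+K_i\big(x_i(k)-z_i(k)\big).\tag{7}$$

**Algorithm 1.** For $k=0,\dots,k_F-1$:

1. If $k$ is an update step, solve $\mathbf P_0(\mathbf x(k))$ and send the resulting plan to the lower level.
2. Solve the problems $\mathbf P_i(x_i(k))$ in parallel and apply (7).

The costs play no role below. A solver may return any feasible point, and in particular any minimizer.

## 5 Nominal Trajectories and Deviations

A plan obeys $\hat{\mathbf x}(j+1)=A_D\hat{\mathbf x}(j)+B_D\hat{\mathbf u}(j)+\hat{\mathbf w}(j)$. Subtracting this from the stacked equations (6a) cancels the coupling. In terms of $\Delta\mathbf z=\mathbf z-\hat{\mathbf x}$, $\Delta\mathbf v=\mathbf v-\hat{\mathbf u}$, and $\mathbf e=\mathbf x(k)-\mathbf z(k)$, the constraints (6) become

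$$\Delta\mathbf z(j+1)=A_D\Delta\mathbf z(j)+B_D\Delta\mathbf v(j)\in\mathcal Z,\quad \Delta\mathbf v(j)\in\mathcal V\quad\forall j\in[k,k+N-1],\tag{8a}$$

$$\mathbf x(k)-\hat{\mathbf x}(k)=\Delta\mathbf z(k)+\mathbf e,\qquad \Delta\mathbf z(k)\in\mathcal Z,\quad \mathbf e\in\mathcal E.\tag{8b}$$

Since the sets are products, a solution of (8) is the same thing as one feasible point for each $\mathbf P_i(x_i(k))$.

A plan is constrained only at multiples of $\nu$. The set $\tilde{\mathcal Y}$ is introduced in [4] to rule out violations at the steps in between.

**Definition 2.** Step $k$ is *protected* if $\hat{\mathbf x}(k)\oplus\mathcal S\subseteq\mathcal X$ for every plan defined at $k$. The set $\tilde{\mathcal Y}$ *prevents inter-sample violations* if every $k\in[0,k_F-1]$ is protected.

Update steps are always protected, by (4). The proof of [4, Theorem 1] uses this inclusion at every step. Appendix A.1 examines it for the choice of $\tilde{\mathcal Y}$ suggested in [4].

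## 6 Hierarchical Control Feasibility

**Assumption 2.** The problem $\mathbf P_0(\mathbf x(0))$ is feasible.

**Theorem 1.** *Under Assumptions 1 and 2, every problem encountered in Algorithm 1 is feasible, whichever feasible points the solvers return. Moreover, $\mathbf u(k)\in\mathcal U$ for all $k\in[0,k_F-1]$, $\mathbf x(k_F)\in\mathcal T$, and $\mathbf x(k)\in\mathcal X$ at every protected step. Hence all constraints (2) hold if $\tilde{\mathcal Y}$ prevents inter-sample violations.*

*Proof.* The claim is that (5) holds for the most recent plan at every $k\in[0,k_F]$. At $k=0$ it holds for the plan given by Assumption 2. Suppose that it holds at some $k<k_F$.

If $k$ is an update step, the remainder of the current plan is a plan from $k$ that satisfies (5). Thus $\mathbf P_0(\mathbf x(k))$ is feasible. The plan that it returns again satisfies (5), now with its own tube.

Since $\mathcal S=\mathcal Z\oplus\mathcal E$, (5) provides a solution of (8b), and $N$ applications of (3a) extend it to a solution of (8a). Thus every $\mathbf P_i(x_i(k))$ is feasible.

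Take whichever solution of (8) the lower level returns. By (7),

$$\mathbf u(k)-\hat{\mathbf u}(k)=\Delta\mathbf v(k)+K\mathbf e\in\mathcal R.\tag{9}$$

The plant and the plan both obey (1), so

$$
\begin{aligned}
\mathbf x(k+1)-\hat{\mathbf x}(k+1)&=A\big(\Delta\mathbf z(k)+\mathbf e\big)+B\big(\Delta\mathbf v(k)+K\mathbf e\big)\\
&=\underbrace{A_D\Delta\mathbf z(k)+B_D\Delta\mathbf v(k)}_{\in\,\mathcal Z\text{ by (8a)}}+\underbrace{(A+BK)\mathbf e+A_C\Delta\mathbf z(k)+B_C\Delta\mathbf v(k)}_{\in\,\mathcal E\text{ by (3b)}}.
\end{aligned}\tag{10}
$$

This is (5) at step $k+1$, and the induction is complete.

By (5), $\mathbf x(k)\in\mathcal X$ at every protected step, and $\mathbf x(k_F)\in\hat{\mathcal T}\oplus\mathcal S\subseteq\mathcal T$. The planned input is held from the latest update step, where (4) applies, so (9) gives $\mathbf u(k)\in\hat{\mathbf u}(k)\oplus\mathcal R\subseteq\mathcal U$. ∎

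**Remark 1.** By (8b), inclusion (5) is also necessary for lower-level feasibility. It therefore describes the feasible states exactly, independently of $N$. This is why the shrinking and resetting of the lower-level horizon needs no attention.

**Remark 2.** The proof also applies where the shifting argument of [4, Lemma 4] does not. Condition (3b) is used only to place (10) in $\mathcal S$, so it can be replaced by that weaker requirement. For example, take two scalar subsystems with

$$A=\tfrac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=I,\quad K=0,\quad \mathcal Z=[-1,1]^2,\quad \mathcal V=\tfrac12\mathcal Z,\quad \mathcal E=\{0\}.$$

Here (3a) holds and $A\mathcal Z\oplus B\mathcal V=\mathcal S$, so the conclusions of Theorem 1 remain valid although (3b) fails. Yet $\mathbf x(k+1)-\mathbf z(k+1)=A\Delta\mathbf z(k)$, so the shifted lower-level solution violates (6c) whenever $\Delta\mathbf z(k)\ne0$.

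## 7 Conclusions

The feasibility theorem for hierarchical MPC with adjustable tubes follows from the invariance of one set, $\mathcal Z\oplus\mathcal E$, around the current plan. The argument uses no stability, convexity, zonotope representation, or optimality. As in [4], state constraint satisfaction between updates depends on the inter-sample tightening. For the tightening suggested there, the Appendix shows that all constraints hold when $\mathcal T\subseteq\tilde{\mathcal X}$, and that otherwise only the state constraints inside the last interval can fail.

## APPENDIX

### A.1 Inter-sample tightening

The construction in [4, Appendix A.1] compares a trajectory under a held input with the chord between its endpoints. Let $\phi_r(\mathbf x,\mathbf u)=A^r\mathbf x+\sum_{j=0}^{r-1}A^jB\mathbf u$ and, for $r\in[1,\nu-1]$, let

$$\mathcal F_r=\Big\{\phi_r(\mathbf x,\mathbf u)-\big(1-\tfrac r\nu\big)\mathbf x-\tfrac r\nu\,\phi_\nu(\mathbf x,\mathbf u)\ :\ \mathbf x\in\mathcal X,\ \mathbf u\in\mathcal U\Big\}.$$

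In [4], $\tilde{\mathcal X}=\mathcal X\ominus\mathcal F$ for a set $\mathcal F$ containing every $\mathcal F_r$. Together with the requirement $\tilde{\mathcal Y}\subseteq\mathcal X\times\mathcal U$, this gives

$$\tilde{\mathcal Y}=\tilde{\mathcal X}\times\mathcal U,\qquad \tilde{\mathcal X}\subseteq\mathcal X,\qquad \tilde{\mathcal X}\oplus\mathcal F_r\subseteq\mathcal X\quad\forall r\in[1,\nu-1].\tag{11}$$

**Lemma 1.** *If $\mathcal X$ is convex and (11) holds, then every step $k\in[0,k_F-\nu]$ is protected. If also $\mathcal T\subseteq\tilde{\mathcal X}$, then $\tilde{\mathcal Y}$ prevents inter-sample violations.*

*Proof.* Update steps are protected, so let $k=a+r$ with $a$ an update step and $r\in[1,\nu-1]$. Consider any plan defined at $k$. By (4), $\hat{\mathbf x}(a)\oplus\mathcal S\subseteq\tilde{\mathcal X}$. Also by (4), $\hat{\mathbf x}(a+\nu)\oplus\mathcal S\subseteq\tilde{\mathcal X}$, either because $a+\nu$ is an update step or because $a+\nu=k_F$ and $\mathcal T\subseteq\tilde{\mathcal X}$.

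Since $\mathcal S\times\mathcal R$ contains the origin, $(\hat{\mathbf x}(a),\hat{\mathbf u}(a))\in\mathcal X\times\mathcal U$. Hence there is an $\mathbf f\in\mathcal F_r$ such that, for every $\mathbf s\in\mathcal S$,

$$\hat{\mathbf x}(k)+\mathbf s=\big(1-\tfrac r\nu\big)\big(\hat{\mathbf x}(a)+\mathbf s+\mathbf f\big)+\tfrac r\nu\big(\hat{\mathbf x}(a+\nu)+\mathbf s+\mathbf f\big).$$

By (11), this is a convex combination of two points of $\mathcal X$. ∎

### A.2 The last interval

Only $\mathcal T\subseteq\mathcal X$ is assumed in [4], and this does not suffice. Take $M=1$, $\nu=k_F=2$, and

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-1&-2\end{bmatrix},$$

$$\mathcal X=\mathcal T=[-12,12]^2,\quad \mathcal U=[-10,10],\quad \mathbf x(0)=(6,7).$$

The constraint sets are zonotopes and $A+BK$ is nilpotent, so the standing assumptions of [4] hold. The deviation from the chord at $r=1$ is $(-u/2,0)$. Therefore $\mathcal F_1=[-5,5]\times\{0\}$ and $\tilde{\mathcal X}=[-7,7]\times[-12,12]$.

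With the zero tube, $\hat{\mathcal Y}=\tilde{\mathcal Y}$, and $\hat{\mathcal T}=\mathcal T$, the held input $\hat u=-9$ gives the plan

$$(6,7)\ \to\ (13,-2)\ \to\ (11,-11).$$

This plan satisfies every constraint of $\mathbf P_0(\mathbf x(0))$. It meets the tightened constraints with a margin, so sufficiently small nonzero tubes are feasible as well. However, the first component of $\mathbf x(1)$ equals $13$ for every input, and so $\mathbf x(1)\notin\mathcal X$.

Thus, if [4, Theorem 1] is read with the tightening of its Appendix A.1 and no further condition, its state constraint claim is false on the last interval. Replacing $\mathcal T$ in (4) by any subset of $\mathcal T\cap\tilde{\mathcal X}$ repairs this. Lemma 1 and Theorem 1 then give all of (2) whenever the modified initial problem is feasible.
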